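\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Jt}{\widetilde{J}}
\newcommand{\Ft}{\widetilde{F}}
\newcommand{\av}{\mathrm{av}}

\begin{document}

\title{Tight Individual Regret of Linear-Response Learning in Strongly Monotone Network Games with Lipschitz Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the regret guarantee of Al Taha, Rokade and Parise for gradient play in time-varying network games can be improved under their assumptions: Lipschitz costs, a strongly monotone expected game, and no uniform bound on second derivatives.
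For $N$ agents and $T$ rounds, with the Lipschitz and participation constants fixed, we show that the worst-case time-averaged regret of an individual against its stage best responses is of exact order $T^{-1/2}+N^{-1/2}$.
The upper bound removes a factor $\sqrt N$ from the known transient term.
Our main result is the lower bound. It uses strategies of dimension $O(T^2)$, applies also to the last round, and holds for a class of \emph{linear-response} rules.
This class contains gradient play with arbitrary preset agent-specific step sizes, preset convex combinations of projected gradient steps, and the optimistic, momentum and extragradient methods with suitably small preset steps.
We also show that some restriction on the rule is necessary. Up to factors polylogarithmic in $NT$, an uncoupled nonlinear rule replaces $T^{-1/2}$ by $T^{-2/3}$ in the time average, or by $T^{-1}$ in the last round.
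\end{abstract}

\section{Introduction}

In markets, communication systems and other large networks, agents adjust their decisions while their neighbors and the set of active participants keep changing.
A guarantee for the whole population says little to any one of them. It is therefore natural to ask how much each individual loses, round by round, by not playing a best response.
Al Taha, Rokade and Parise \cite{source} studied this question for projected gradient play over independently resampled networks with random participation.
For Lipschitz costs and a strongly monotone expected game, they bounded the expected time-averaged regret of each of $N$ agents over $T$ rounds by
\begin{align}\label{eq:known}
O\Big(\sqrt{N/T}+\sqrt{n\log(nN)/N}\Big),
\end{align}
where $n$ is the dimension of a strategy.
The first term comes from bounding regret by the distance to equilibrium.
Since each expected cost is strongly convex, one might hope to use the squared distance instead and reach a rate close to $1/T$, as gradient descent does for a single agent.
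This paper shows that the factor $\sqrt N$ can be removed, but that gradient play and a broad class of its modifications cannot improve the exponent of $T$.

\subsection{Main contributions}

We introduce linear-response rules. Informally, these react to a sustained change in their feedback no more strongly, up to a constant, than they react in total to isolated pulses.
The class includes gradient play with any step sizes that do not depend on the observed gradients, its averaged and anchored versions, and the optimistic, momentum and extragradient methods under explicit step size bounds.

Our main result (Theorem \ref{thm:lower}) constructs, for $N\ge10^6\sqrt T$, one random game in which all such rules fail. A distinguished agent has expected regret $\Omega(T^{-1/2})$ in \emph{each} of the first $T$ rounds, even if different agents use different rules.
In this game, the random participation of $O(\log T)$ agents moves the rest of the population in a common, unpredictable direction, and one remaining agent has to track this movement.
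Strong monotonicity does not protect that agent, because its sensitivity is offset by the curvature of all the others.
The game satisfies the assumptions of \cite{source} with universal constants. Its dimension and second derivatives grow with $T$ and $N$, as those assumptions allow.

We match this bound by showing that gradient play has time-averaged individual regret $O(T^{-1/2}+N^{-1/2})$ in every dimension. The term $N^{-1/2}$ is unavoidable for all rules.
Hence gradient play is minimax optimal in $T$ and $N$ among linear-response rules (Corollary \ref{cor:minimax}).
Finally, an uncoupled nonlinear rule has a polynomially better dependence on $T$, at the price of factors polylogarithmic in $NT$ (Theorem \ref{thm:nonlinear}). The lower bound therefore cannot be extended to all rules.

\subsection{Related works}

The model of \textit{time-varying network games with dynamic populations} is due to \cite{source} and to its linear-quadratic predecessor \cite{cdc}. Neither paper gives lower bounds.

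Much of the work on \textit{learning in monotone games} uses other measures or assumptions.
For strongly monotone games, \cite{jordan} obtains near-optimal regret against a fixed strategy and near-optimal squared distance to equilibrium.
Regret against stage best responses is shown to be logarithmic in \cite{cai}, for exact and Lipschitz continuous gradients.
Recent last-iterate guarantees with noisy feedback can be found in \cite{kim}.

The closest \textit{lower bound} that we know is that of \cite{golowich}, which proves a $T^{-1/2}$ last-iterate barrier for stationary linear iterative methods in smooth monotone games.
Those games are not uniformly strongly monotone. Ours are, and our rules may vary with time and across agents.
Rotations are a known obstacle for plain gradient play \cite{lee}, and Proposition \ref{prop:scalar} adapts that familiar example.
The main construction uses a different mechanism. It borrows the device of supplying a new orthogonal gradient in each round from \cite{ny}, and random Fourier features from \cite{rahimi}.

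Our \textit{upper bounds} build on established techniques.
The analysis of gradient play combines the weighted distance estimate of \cite{source} with the telescoping argument of \cite{hazan}.
The nonlinear rule is a form of recursive regularization. This technique was introduced in \cite{allenzhu}, developed for monotone problems in \cite{chenluo,jilan}, and used in non-Euclidean geometries in \cite{bassily}.

\subsection{Paper organization}

Section \ref{sec:prelim} recalls the model.
Section \ref{sec:rules} defines linear-response rules and gives examples.
Section \ref{sec:regret} contains the regret bounds, and Section \ref{sec:concl} lists what remains open.
The nonlinear rule is analyzed in the appendix.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $[x]_l$ for a component of $x$, $e_l$ for a standard basis vector, and $\Pi_X$ for the projection onto $X$.
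For a profile $s=(s_1,\dots,s_N)$, let $\|s\|_\av:=\frac1N\sum_i\|s_i\|$, so that $\|s\|_\av\le\|s\|/\sqrt N$.
We identify $\mathbb C^M$ with $\R^{2M}$, with its real inner product, and write $\mathrm i$ for the imaginary unit.

\section{Preliminaries}\label{sec:prelim}

This section states the model of \cite{source} and relates stage regret to the expected game.

\subsection{Random network model}

There are $N\ge2$ agents. Agent $i$ chooses $s_i\in\Scal_i\subset\R^n$, and $\Scal:=\prod_i\Scal_i$.
Over a network $A\in[0,1]^{N\times N}$ with zero diagonal, its cost is $J_i(s_i,z_i(s|A))$, where
\[
z_i(s|A):=\frac1N\sum_jA_{ij}s_j .
\]
Round $k=0,1,\dots$ is played over $A=G^kP^k$.
The link weights $G^k_{ij}\in[0,1]$ are random, with $G^k_{ii}=0$. The matrix $P^k$ is diagonal, and $P^k_{ii}\sim\mathrm{Ber}(\bar P_{ii})$ indicates whether agent $i$ is present.
All these variables are independent, and their laws do not depend on $k$.
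The expected game has costs and game operator
\[
\Jt_i(s):=\E\big[J_i(s_i,z_i(s|G^0P^0))\big],\qquad \Ft_i(s):=\nabla_{s_i}\Jt_i(s).
\]
A pair $(s_i,z)$ is \emph{admissible} if $s_i\in\Scal_i$ and $z=z_i(u|A)$ for some $u\in\Scal$ and some network $A$.

\begin{assumption}[Costs and strategy sets]\label{a:cost}
Each $\Scal_i$ is a nonempty compact convex subset of the unit ball.
Each $J_i$ is continuously differentiable, and convex in $s_i$.
On admissible pairs, $|J_i|\le L$, $\|\nabla_{s_i}J_i\|\le L$, and $J_i$ is $L$-Lipschitz in each argument, where $L\ge1$.
\end{assumption}

\begin{assumption}[Strong monotonicity]\label{a:mono}
For all $s,u\in\R^{nN}$, $\langle\Ft(s)-\Ft(u),s-u\rangle\ge\|s-u\|^2$.
\end{assumption}

These are Assumptions 1, 3 and 4 of \cite{source}, with strategies and costs rescaled so that the radius and the monotonicity constant equal one.\footnote{The Lipschitz condition is imposed on admissible pairs because a global one would contradict global strong monotonicity.}
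Let $\Gcal(N,L,p)$ be the class of games, of any dimension $n$, that satisfy both assumptions and have $\bar P_{ii}\ge p>0$ for all $i$.
In such a game each $\Jt_i$ is $1$-strongly convex in $s_i$. The expected game has a unique Nash equilibrium $\bar s$, characterized by $\langle\Ft(\bar s),s-\bar s\rangle\ge0$ for all $s\in\Scal$.

\subsection{Individual regret}

The profile $s^k$ is chosen before $G^k$ and $P^k$ are drawn. Let $z_i^k:=z_i(s^k|G^kP^k)$.
If agent $i$ is present, it observes $g_i^k:=\nabla_{s_i}J_i(s_i^k,z_i^k)$.
Since $z_i^k$ does not involve $P^k_{ii}$, the conditional mean of $P^k_{ii}g_i^k$ given the past is $\bar P_{ii}\Ft_i(s^k)$ \cite[Proposition 3.3]{source}.
Following \cite{source}, the instantaneous regret is
\[
R_i^k:=J_i(s_i^k,z_i^k)-\min_{y\in\Scal_i}J_i(y,z_i^k).
\]
Counting it only when agent $i$ is present would multiply its expectation by $\bar P_{ii}$.
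Its counterpart in the expected game is $\Gamma_i(s):=\Jt_i(s)-\min_{y\in\Scal_i}\Jt_i(y,s_{-i})$.

\begin{lemma}\label{lem:gap}
Suppose that Assumption \ref{a:cost} holds. Then, for all $i$, $k$ and $s,u\in\Scal$,
\begin{align}
\E[R_i^k]&\le\E[\Gamma_i(s^k)]+L/\sqrt N,\label{eq:floor}\\
\Gamma_i(s)&\le\Jt_i(s)-\Jt_i(u_i,s_{-i})+\Gamma_i(u)+2L\|s-u\|_\av.\label{eq:transfer}
\end{align}
\end{lemma}

\begin{proof}
Condition on $s^k$, and let $z=z_i^k$ and $\bar z=\E z$.
The variables $G^k_{ij}P^k_{jj}$ are independent over $j$ and have variance at most $1/4$. Hence $\E\|z-\bar z\|\le1/(2\sqrt N)$, and
\[
\min_y\E J_i(y,z)\le\min_yJ_i(y,\bar z)+\frac{L}{2\sqrt N}\le\E\min_yJ_i(y,z)+\frac L{\sqrt N}.
\]
This gives \eqref{eq:floor}.
Next, $|\Jt_i(y,s_{-i})-\Jt_i(y,u_{-i})|\le L\|s-u\|_\av$ for every $y\in\Scal_i$.
Thus $\Gamma_i(u_i,s_{-i})\le\Gamma_i(u)+2L\|s-u\|_\av$, which is \eqref{eq:transfer}.
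\end{proof}

\section{Linear-Response Learning Dynamics}\label{sec:rules}

A \emph{rule} for agent $i$ determines $s_i^k\in\Scal_i$ from $\Scal_i$, $s_i^0$, the agent's own participation before round $k$, and the gradients it has observed.
It may also use $i$, $k$, $N$, $L$, $p$ and the horizon $T$.
A coefficient is \emph{preset} if it depends only on these data, excluding the gradients.

\subsection{Gradient play and its variants}

The dynamics of \cite{source} are
\begin{align}\label{eq:gp}
s_i^{k+1}=\Pi_{\Scal_i}\big[s_i^k-\tau^kP^k_{ii}g_i^k\big].
\end{align}
We consider four families with preset nonnegative coefficients, which may change from round to round. We omit the agent's index.

\begin{enumerate}
\item[(a)] \emph{Convex combinations of gradient steps.} Each $s^k$ with $k\ge1$ is a finite convex combination of points $\Pi[s^j-\tau P^jg^j]$ with $j<k$. Every term has its own step size $\tau\ge0$, which may be arbitrarily large. This covers \eqref{eq:gp}, step sizes based on the agent's own number of appearances, iterate averaging, restarts, and anchoring \cite{halpern}.
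\item[(b)] \emph{Optimistic gradient} \cite{popov}. Initially $y=s^0$. When present, the agent sets $y^+=\Pi[y-\tau g]$ and $s^+=\Pi[y^+-\tau g]$, where $\tau\le1/8$.
\item[(c)] \emph{Momentum.} Initially $y=s^0$. When present, the agent sets $y^+=\Pi[y-\tau g]$ and $s^+=(1-\gamma)s+\gamma y^+$, where $8\tau\le\gamma\le1$.
\item[(d)] \emph{Extragradient} \cite{korpelevich}. The agent groups its appearances in consecutive pairs. It plays $y$ and observes $g$, then plays $\hat y=\Pi[y-\tau g]$ and observes $\hat g$, and then moves to $y^+=\Pi[y-\tau\hat g]$, where $\tau\le1/4$.
\end{enumerate}

\subsection{Linear response}

We isolate what these families have in common through a single-agent experiment.
For an integer $M\ge T$ and $\beta\in(0,1/2]$, let $X:=X_1\times X_2$, where
\[
X_1:=\{x\in\R^M: x\le0,\ \|x\|\le1/2\},\qquad X_2:=\{y\in\R^{2M}:\|y\|\le\beta\}.
\]
In a \emph{tracking experiment}, the agent has strategy set $X$ and starts at $0$. Its gradient in round $j$ is $2(s^j-\theta^j)$, for some \emph{target} $\theta^j\in X$.
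We call the $M$ targets $(-e_l/2,0)$ \emph{pulses}.

\begin{definition}[Linear-response rule]\label{def:lr}
A rule has linear response if, for all $M$ and $\beta$ as above, there are preset weights $w_{kj}\ge0$, $0\le j<k\le T$, with $\sum_jw_{kj}\le2$, such that the following hold for every participation record.
\begin{enumerate}
\item[(L1)] If $\theta^0,\dots,\theta^{k-1}$ are distinct pulses, then $s^k=\sum_{j<k}w_{kj}\theta^j$.
\item[(L2)] Zero targets give $s^k=0$. If two target sequences in $\{0\}\times X_2$ agree before round $k_0$, then the resulting strategies in round $k$ are at distance at most $3\beta\sum_{k_0\le j<k}w_{kj}$.
\end{enumerate}
\end{definition}

The same weights appear in both conditions. A rule that can follow a moving target must therefore also be displaced by pulses.

\begin{proposition}\label{prop:examples}
All rules in the families (a)--(d) have linear response.
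\end{proposition}

\begin{proof}
Zero targets clearly keep each rule at $0$. Let $t:=2\tau$ if the agent is present, and $t:=0$ otherwise.

(a) A gradient step equals $\Pi_X[(1-t)s^j+t\theta^j]$. If $t\le1$, the projection is inactive.
Suppose that $t>1$. For distinct pulses, by induction, $(1-t)s^j$ is nonnegative and supported on the coordinates of earlier pulses.
Projection onto $X_1$ deletes positive entries and then rescales into the ball, so the step returns exactly $\theta^j$.
For targets in $\{0\}\times X_2$, the step returns a point of $\{0\}\times X_2$. Its values in the two experiments of (L2) thus coincide if $j<k_0$, and differ by at most $2\beta$ otherwise.
Define $w_{kj}$ by the unprojected recursion with each $t$ replaced by $\min\{t,1\}$.
Induction gives $\sum_jw_{kj}\le1$, (L1), and (L2) with $2\beta$ in place of $3\beta$.

(b), (c) Let $u:=2y-s$. Without projections,
\[
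y^+=\tfrac12u+(\tfrac12-t)s+t\theta .
\]
In case (b), $s^+=\frac12u+(\frac12-2t)s+2t\theta$ and $u^+=\frac12(u+s)$, with $t\le1/4$.
In case (c), $u^+=(2-\gamma)y^+-(1-\gamma)s$, in which the total coefficient of $s$ is $\gamma/2-(2-\gamma)t\ge0$.
In both cases $y^+$, $s^+$ and $u^+$ are convex combinations of $u$, $s$ and $\theta$.
So the projections are never active, and $s^k$ is a preset convex combination of $0$ and the past targets. This gives (L1) and (L2).

(d) Here $t\le1/2$. Let $\theta,\hat\theta$ be the targets in a pair of appearances, and let $\rho:=1-t+t^2\le1-t/2$. Then
\[
\hat y=(1-t)y+t\theta,\qquad y^+=\Pi_X[\rho y-t^2\theta+t\hat\theta].
\]
For distinct pulses, the projection deletes $-t^2\theta$. No rescaling follows, because $y\perp\hat\theta$ and $\rho^2+t^2\le1$.
Hence $y^+=\rho y+t\hat\theta$. These recursions define weights that satisfy (L1), and their sums are at most $2$ because $2\rho+t\le2$.
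In (L2), let $\Delta$ denote the difference between the two experiments. Nonexpansiveness gives
\[
\|\Delta y^+\|\le\rho\|\Delta y\|+t^2\|\Delta\theta\|+t\|\Delta\hat\theta\| .
\]
The last two terms vanish if the round of $\hat\theta$ precedes $k_0$, and total at most $3\beta t$ otherwise. Together with the formula for $\hat y$, induction gives (L2).
\end{proof}

\section{Regret Analysis}\label{sec:regret}

We first improve the bound \eqref{eq:known}. We then show that linear-response rules allow no further improvement, and that other rules do.

\subsection{Upper bound for gradient play}

\begin{theorem}\label{thm:upper}
Consider a game in $\Gcal(N,L,p)$ and the dynamics \eqref{eq:gp} with $\tau^0=1/p$ and $\tau^k=1/(pk)$ for $k\ge1$. For every $s^0\in\Scal$, every agent $i$ and every $T\ge1$,
\[
\frac1T\sum_{k=1}^T\E[\Gamma_i(s^k)]\le\frac{9L^2}{p\sqrt T},\qquad
\frac1T\sum_{k=1}^T\E[R_i^k]\le\frac{9L^2}{p\sqrt T}+\frac L{\sqrt N}.
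\]
\end{theorem}

For $p=\min_i\bar P_{ii}$, these are the step sizes used in \cite{source} to obtain \eqref{eq:known}.

\begin{proof}
Let $r_i^k:=\E\|s_i^k-\bar s_i\|^2$. Nonexpansiveness of the projection gives
\begin{align}\label{eq:onestep}
\frac{r_i^{k+1}-r_i^k}{\bar P_{ii}}\le-2\tau^k\,\E\langle\Ft_i(s^k),s_i^k-\bar s_i\rangle+(\tau^kL)^2 .
\end{align}
Let $V_k:=\sum_ir_i^k/\bar P_{ii}$, so that $pV_k\le\sum_ir_i^k\le V_k$.
Summing \eqref{eq:onestep} over $i$ and using $\langle\Ft(s),s-\bar s\rangle\ge\|s-\bar s\|^2$ yields
\[
V_{k+1}\le(1-2/k)V_k+NL^2/(pk)^2\qquad(k\ge1).
\]
By induction, $V_k\le NL^2/(p^2(k-1))$ for $k\ge2$. Since also $\|s^1-\bar s\|_\av\le2$,
\begin{align}\label{eq:dist}
\E\|s^k-\bar s\|_\av\le\frac{2L}{p\sqrt k}\qquad(k\ge1).
\end{align}
Now fix $i$. Strong convexity and \eqref{eq:onestep} give
\[
\E\big[\Jt_i(s^k)-\Jt_i(\bar s_i,s^k_{-i})\big]\le\frac{pk}{2\bar P_{ii}}(r_i^k-r_i^{k+1})-\frac{r_i^k}2+\frac{L^2}{2pk}.
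\]
We have $\sum_{k=1}^Tk(r_i^k-r_i^{k+1})\le\sum_{k=1}^Tr_i^k$ and $p\le\bar P_{ii}$.
So the right side sums to at most $L^2(1+\ln T)/(2p)\le L^2\sqrt T/p$.
Apply \eqref{eq:transfer} with $u=\bar s$, for which $\Gamma_i(\bar s)=0$. By \eqref{eq:dist}, its last term contributes at most $8L^2\sqrt T/p$ in total.
This proves the first bound, and \eqref{eq:floor} gives the second.
\end{proof}

\subsection{Lower bounds}

The following is our main result. The random game in it does not depend on the rules.

\begin{theorem}\label{thm:lower}
Let $T\ge1$ and $N\ge10^6\sqrt T$.
There is a random game in $\Gcal(N,8,1/2)$, with $C^\infty$ costs, dimension $n<1200\,T^2$, a fixed initial profile and a random distinguished agent $f$, with the following property.
If each agent follows a linear-response rule, then
\[
\E[R_f^k]\ge\frac1{4000\sqrt T}\qquad\text{for every }k\in\{1,\dots,T\},
\]
where the expectation is over both the game and the play.
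\end{theorem}

\begin{proof}
\emph{Step 1: Construction.}
Let $M=2^m$ be the least power of two with $M\ge200T^2$. Set $n:=3M$ and $\beta^2:=1/(200\sqrt T)$. Note that $m\le N/2$.
Every agent is present with probability $1/2$, and the link weights are deterministic. We say that $i$ \emph{listens to} $j$ if $G^k_{ij}=1$. All other weights are zero.

Agents $1,\dots,m$ are \emph{coins}. Coin $q$ listens to nobody, has strategy set $\{e_q\}$, and has cost $10mN\|s_q-e_q\|^2$.
The remaining agents form a set $\Acal$. They all have strategy set $X$ and start at $0$.
The \emph{follower} $f$ is drawn uniformly from $\Acal$, and the other members of $\Acal$ are \emph{leaders}.

Index the $M$ coordinates of the first block of $X$ by the patterns $\omega\in\{0,1\}^m$.
Let $\chi_\omega:\R^n\to[0,1]$ be a smooth $3$-Lipschitz function that equals $1$ at $\sum_q\omega_qe_q$ and is supported in the open ball of radius $1/2$ around that point. These supports are disjoint.
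Let $\phi(t):=2\ln(1+e^t)$.
Each leader listens to the coins and has cost
\[
J_i(s_i,z):=\|s_i\|^2+\frac1N\sum_\omega\chi_\omega(Nz)\,\phi\big(N[s_i]_\omega\big).
\]
Let $\Xi$ be an independent $M\times n$ matrix of independent standard normal entries, and define the unit vector
\[
\Phi(z):=M^{-1/2}\Big(\exp\big(\mathrm i\,[\Xi z]_l/\beta^2\big)\Big)_{l=1}^M\in\mathbb C^M .
\]
The follower listens to the leaders and has cost
\[
J_f(s_f,z):=\|s_f-(0,\beta\Phi(z))\|^2 .
\]
For fixed $z,z'$, the Gaussian characteristic function gives
\begin{align}\label{eq:kernel}
\E_\Xi\langle\Phi(z),\Phi(z')\rangle=\exp\big(-\|z-z'\|^2/(2\beta^4)\big).
\end{align}
Call $\Xi$ \emph{good} if $\|\Xi\|\le4\sqrt M$. In that case $\Phi$ is $4/\beta^2$-Lipschitz.
By the bound $\Pr(\|\Xi\|>\sqrt M+\sqrt n+t)\le e^{-t^2/2}$ \cite[Theorem II.13]{ds}, $\Xi$ is good with probability at least $1-e^{-M/2}\ge1-e^{-100}$.
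The random game of the theorem is this game conditioned on $\Xi$ being good.

\emph{Step 2: The assumptions hold when $\Xi$ is good.}
All costs are smooth and convex in the agent's own strategy. A coin's cost and gradient vanish on its strategy set.
We have $0<\phi'<2$ everywhere and $0<\phi<2$ on $(-\infty,0]$.
Hence, for a leader with $s_i\in X$ and any $z$,
\[
|J_i|\le3,\qquad\|\nabla_{s_i}J_i\|\le4,\qquad\|\nabla_zJ_i\|\le6 .
\]
For the follower with $s_f=(x,y)\in X$, both $|J_f|$ and $\|\nabla_{s_f}J_f\|$ are at most $4$.
Also $J_f=\|s_f\|^2+\beta^2-2\beta\langle y,\Phi(z)\rangle$ is $8$-Lipschitz in $z$, because $\|y\|\le\beta$.
So Assumption \ref{a:cost} holds with $L=8$.

Fix any realized network and any two profiles in $\R^{nN}$. Write $\Delta s_i$, $\Delta z_i$ and $\Delta g_i$ for the differences in strategies, aggregates and gradients.
For a leader, $\nabla_{s_i}J_i$ is $2$-strongly monotone in $s_i$ and $6N$-Lipschitz in $z$. Moreover, $N^2\|\Delta z_i\|^2\le m\sum_{q\le m}\|\Delta s_q\|^2$. Thus
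\[
\langle\Delta g_i,\Delta s_i\rangle\ge2\|\Delta s_i\|^2-6N\|\Delta z_i\|\|\Delta s_i\|\ge\tfrac32\|\Delta s_i\|^2-18m\sum_{q\le m}\|\Delta s_q\|^2 .
\]
For the follower, $\|\Delta z_f\|^2\le\frac1N\sum_{i\in\Acal\setminus\{f\}}\|\Delta s_i\|^2$ and $N\beta^2\ge32$. Thus
\[
\langle\Delta g_f,\Delta s_f\rangle\ge\|\Delta s_f\|^2-\frac{16}{\beta^2}\|\Delta z_f\|^2\ge\|\Delta s_f\|^2-\tfrac12\sum_{i\in\Acal\setminus\{f\}}\|\Delta s_i\|^2 .
\]
Coin $q$ contributes $20mN\|\Delta s_q\|^2$. Summing shows that every stage game is $1$-strongly monotone. Taking expectations gives Assumption \ref{a:mono}.

\emph{Step 3: The dynamics.}
Until the last paragraph of the proof, we do not condition on $\Xi$ being good.
Let $\omega_j\in\{0,1\}^m$ record which coins are present in round $j$. These patterns are independent and uniform.
If a leader has $[s_i^j]_{\omega_j}=0$, then $\phi'(0)=1$ shows that its gradient is $2(s_i^j-\theta^j)$, with the pulse $\theta^j=(-e_{\omega_j}/2,0)$.
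Let $w^i_{kj}$ be the weights of agent $i$. By (L1) and induction, whenever $\omega_0,\dots,\omega_{k-1}$ are distinct, every leader satisfies
\begin{align}\label{eq:leader}
s_i^k=-\tfrac12\sum_{j<k}w^i_{kj}\,(e_{\omega_j},0).
\end{align}
The follower faces a tracking experiment with targets $\theta_f^j:=(0,\beta\Phi(z_f^j))$.
These targets are feasible, so $R_f^k=\|s_f^k-\theta_f^k\|^2$.
Nobody listens to the follower, so the aggregates $z_f^j$ are independent of $\Xi$.

\emph{Step 4: The follower cannot track its target.}
Fix $k\in\{1,\dots,T\}$. We claim that
\begin{align}\label{eq:claim}
\E\|s_f^k-\theta_f^k\|\ge0.235\,\beta .
\end{align}
For $0\le h\le k$, define
\[
W_i(h):=\sum_{h\le j<k}w^i_{kj}\in[0,2],\qquad\overline W(h):=\frac1{|\Acal|}\sum_{i\in\Acal}\E[W_i(h)]=\E[W_f(h)] .
\]
If $\overline W(0)<1/6$, comparison with zero targets in (L2) gives $\E\|s_f^k\|\le\beta/2$. Since $\|\theta_f^k\|=\beta$, the claim follows.

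Otherwise, let $k_0$ be the largest index with $\overline W(k_0)\ge1/6$. Then $k_0<k$ and $\overline W(k_0+1)<1/6$.
Define a second run, marked by primes, by redrawing the coins' participation in all rounds $j\ge k_0$. Keep $f$, $\Xi$ and all other participation variables unchanged.
The two runs have the same law.
The leaders' strategies agree up to and including round $k_0$, and hence so do the follower's targets. By (L2),
\begin{align}\label{eq:slow}
\E\|s_f^k-s_f^{\prime k}\|\le3\beta\,\overline W(k_0+1)\le\beta/2 .
\end{align}

We next show that the two targets in round $k$ are far apart.
The patterns $\omega_0,\dots,\omega_{k-1},\omega'_{k_0},\dots,\omega'_{k-1}$ are all distinct, except with probability at most $2T^2/M\le0.01$.
When they are distinct, \eqref{eq:leader} gives
\[
z_f^k-z_f^{\prime k}=-\tfrac12\sum_{k_0\le j<k}c_j\,(e_{\omega_j}-e_{\omega'_j},0),\qquad c_j:=\frac1N\sum_{i\in\Acal\setminus\{f\}}P^k_{ii}w^i_{kj}.
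\]
By orthogonality and the Cauchy--Schwarz inequality,
\begin{align}\label{eq:spread}
\|z_f^k-z_f^{\prime k}\|^2=\tfrac12\sum_{k_0\le j<k}c_j^2\ge\frac1{2T}\Big(\sum_{k_0\le j<k}c_j\Big)^2 .
\end{align}
The last sum is at least $Y-2/N$, where $Y:=\frac1N\sum_{i\in\Acal}P^k_{ii}W_i(k_0)$.
Each $W_i(k_0)$ depends only on the participation of agent $i$ before round $k$. So the terms of $Y$ are independent and lie in $[0,2/N]$, and
\[
\E[Y]=\frac{|\Acal|}{2N}\overline W(k_0)\ge\frac1{24},\qquad\operatorname{Var}(Y)\le\frac1N\le10^{-6}.
\]
By Chebyshev's inequality, $Y\ge1/24-0.01$ except with probability at most $0.01$. On this event $Y-2/N\ge0.03$.

With probability at least $0.98$, \eqref{eq:spread} therefore gives $\|z_f^k-z_f^{\prime k}\|^2/(2\beta^4)\ge10^4(0.03)^2=9$.
The pair of aggregates is independent of $\Xi$, so \eqref{eq:kernel} yields
\[
\E\langle\Phi(z_f^k),\Phi(z_f^{\prime k})\rangle\le0.02+e^{-9}\le0.03 .
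\]
Unit vectors satisfy $\|u-v\|\ge\|u-v\|^2/2=1-\langle u,v\rangle$. Hence $\E\|\theta_f^k-\theta_f^{\prime k}\|\ge0.97\beta$.
By the triangle inequality, equality of laws and \eqref{eq:slow},
\[
0.97\beta\le2\,\E\|s_f^k-\theta_f^k\|+\beta/2 ,
\]
which proves \eqref{eq:claim}.

Jensen's inequality now gives $\E[R_f^k]\ge0.055\beta^2$.
By (L2), we always have $\|s_f^k\|\le6\beta$, and so $R_f^k\le49\beta^2$.
Conditioning on $\Xi$ being good thus leaves an expectation of at least $(0.055-49e^{-100})\beta^2\ge\beta^2/20=1/(4000\sqrt T)$.
\end{proof}

A simpler follower shows that the second term in Theorem \ref{thm:upper} is necessary for all rules.

\begin{proposition}\label{prop:floor}
For every $N\ge2$, there is a game in $\Gcal(N,8,1/2)$ with $n=2$ in which $\E[R_1^k]\ge1/(9\sqrt N)$ for all $k$ and all rules.
\end{proposition}

\begin{proof}
All agents are present with probability $1/2$.
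Each agent $j\ge2$ has strategy set $\{e_1\}$ and cost $\|s_j-e_1\|^2$.
Agent $1$ listens to all of them. Its strategy set is the disk of radius $\beta:=N^{-1/4}$ in $\mathbb C$, and its cost is $|s_1-\beta\exp(\mathrm i\sqrt N[z]_1)|^2$.
This cost is $2$-Lipschitz in $z$, and Assumption \ref{a:cost} holds. As in Step 2 above,
\[
\langle\Delta g_1,\Delta s_1\rangle\ge\|\Delta s_1\|^2-\beta^2N\|\Delta z_1\|^2\ge\|\Delta s_1\|^2-\sum_{j\ge2}\|\Delta s_j\|^2 ,
\]
so Assumption \ref{a:mono} holds as well.
The variable $N[z_1^k]_1$ is binomial with parameters $N-1$ and $1/2$, and is independent of $s_1^k$.
Hence $\E[R_1^k]$ is at least the variance of the target, which equals
\[
\beta^2\Big(1-\cos^{2(N-1)}\big(1/(2\sqrt N)\big)\Big)\ge\beta^2(1-e^{-1/8})\ge\beta^2/9 .
\]
Here we used $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$.
\end{proof}

Together, these results give the minimax regret of linear-response learning.

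\begin{corollary}\label{cor:minimax}
Let $L\ge8$, $0<p\le1/2$, $N\ge2$ and $T\ge1$. Then
\[
\frac1{18000}\Big(\frac1{\sqrt T}+\frac1{\sqrt N}\Big)\le\inf\,\sup\,\max_i\frac1T\sum_{k=1}^T\E[R_i^k]\le\frac{9L^2}{p\sqrt T}+\frac L{\sqrt N}.
\]
The infimum is over assignments of linear-response rules to the agents. The supremum is over games in $\Gcal(N,L,p)$ and initial profiles.
The lower bound also holds with $\E[R_i^T]$ in place of the time average.
\end{corollary}

\begin{proof}
The upper bound follows from Proposition \ref{prop:examples} and Theorem \ref{thm:upper}.
Proposition \ref{prop:floor} gives the lower bound $1/(9\sqrt N)$. If $N<10^6\sqrt T$, this is at least $1/(9000\sqrt T)$.
Otherwise, some realization of $(f,\Xi)$ in Theorem \ref{thm:lower} gives at least $1/(4000\sqrt T)$.
In both cases the value is at least $\max\{T^{-1/2},N^{-1/2}\}/9000$. The same argument applies to round $T$ alone.
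\end{proof}

For the dynamics \eqref{eq:gp} with a common step size, large dimension is not needed.

\begin{proposition}\label{prop:scalar}
For every even $N$ and every $T\ge1$, there is a linear-quadratic game in $\Gcal(N,3,1)$ with $n=1$, and an initial profile, with the following property.
For every common step size sequence $\tau^k\ge0$, the dynamics \eqref{eq:gp} satisfy $\frac1N\sum_iR_i^k\ge1/(20\sqrt T)$ for all $k\le T$.
\end{proposition}

\begin{proof}
Let $r:=T^{-1/2}$, $\Scal_i:=[-r,r]$ and $s_i^0:=r$. Split the agents into two equal groups, each listening to the other.
The costs are $s_i^2/2+2s_iz/r$ in the first group and $s_i^2/2-2s_iz/r$ in the second.
Assumption \ref{a:cost} holds with $L=3$. The interaction is skew-symmetric, so Assumption \ref{a:mono} holds.

The members of each group play a common strategy. Let $v=(x,y)$ be the pair of these strategies. The corresponding gradients are $(x+y/r,\,y-x/r)$.
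An unprojected step multiplies $\|v\|^2$ by $(1-\tau)^2+\tau^2T\ge T/(T+1)$, and an active projection leaves $\|v\|\ge r$.
Hence $\|v^k\|\ge r/\sqrt e$ for $k\le T$.
The costs of one agent from each group sum to $\|v\|^2/2$. Their costs after the respective unilateral deviations $-ry/\|v\|$ and $rx/\|v\|$ sum to $r^2/2-\|v\|$.
So their regrets sum to at least $r/\sqrt e-r^2/2\ge r/10$.
\end{proof}

\subsection{Beyond linear response}

In the proof of Theorem \ref{thm:lower}, the follower must move by order $T^{-1/4}$ in response to population movements of order $T^{-1/2}$.
This suggests a rule whose steps grow with the agent's distance from a reference point.
We obtain one by running recursive regularization \cite{allenzhu,chenluo,bassily} with a nearly linear penalty that is separable across agents.

Given a number $K\ge1$ of learning rounds, let
\[
\ell:=\lceil\log_2(2NK)\rceil,\qquad H:=\lfloor K/(\ell+1)\rfloor,\qquad\psi(v):=2\ell\|v\|^{1+1/\ell}.
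\]
If $pK<2\cdot10^8\ell^6$, the agents keep their initial strategies. Otherwise, set
\[
\lambda:=800L\sqrt{3\ell/(pH)},\qquad\eta:=\lambda/(1600L^2).
\]
The agents then run $\ell+1$ phases of $H$ rounds each.
Phase $0$ is gradient play as in Theorem \ref{thm:upper}, and ends at $a^1:=s^H$.
Phase $r\in\{1,\dots,\ell\}$ plays profiles $x^0,\dots,x^{H-1}$, starting from $x^0:=a^r$. An absent agent keeps its strategy, and a present agent sets
\begin{align}\label{eq:md}
x_i^{t+1}:=\arg\min_{x\in\Scal_i}\Big\{\eta\Big\langle g_i+\lambda\sum_{q=1}^r\nabla\psi(x_i^t-a_i^q),\,x\Big\rangle+D_i(x,x_i^t)\Big\}.
\end{align}
Here $g_i$ is the observed gradient, and $D_i$ is the Bregman divergence of $\psi(\cdot-a_i^r)$.
The phase ends with $a^{r+1}:=\frac1H\sum_{t<H}x^t$. After phase $\ell$, the agents play $a^{\ell+1}$ forever.
Each agent uses only its own gradients, the round number, and $N$, $K$, $L$ and $p$.

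\begin{theorem}\label{thm:nonlinear}
There is a universal constant $C$ such that this rule satisfies the following, for every game in $\Gcal(N,L,p)$, every initial profile and every agent $i$.
\begin{enumerate}
\item For all $k\ge K$,
\[
\E[R_i^k]\le\frac{CL^2\ell^6}{pK}+\frac L{\sqrt N}.
\]
\item If $K=\lceil T^{2/3}\rceil$, then
\[
\frac1T\sum_{k=1}^T\E[R_i^k]\le\frac{CL^2\ell^6}{p\,T^{2/3}}+\frac L{\sqrt N}.
\]
\end{enumerate}
\end{theorem}

The proof is in the appendix. We have not optimized the constants or the power of $\ell$.
For example, take $N=T^2$. Every assignment of linear-response rules has worst-case regret $\Omega(T^{-1/2})$ in round $T$, whereas Part 1) with $K=T$ gives $O(T^{-1}\log^6T)$.

\section{Conclusion}\label{sec:concl}

Under the assumptions of \cite{source}, the worst-case individual regret of gradient play is of order $T^{-1/2}+N^{-1/2}$. No linear-response rule improves this order when the dimension is unrestricted, while a nonlinear rule improves the exponent of $T$.
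We have not determined the optimal time-averaged exponent over all rules, the best linear-response rate in fixed dimension, or the sharp dependence on $p$.

\section{Appendix}

Throughout the appendix, $\delta:=2^{-\ell}\le1/(2NK)$. Note that $\ell\ge2$.

\begin{lemma}\label{lem:psi}
For $\|v\|\le2$,
\begin{align}\label{eq:psi}
\ell(\|v\|-\delta)\le\psi(v)\le3\ell\|v\|,\qquad\|\nabla\psi(v)\|\le5\ell .
\end{align}
If $D$ is the Bregman divergence of $\psi(\cdot-a)$ and $0\le\epsilon\le1/4$, then for all $u,v$,
\begin{align}\label{eq:key}
\epsilon\|u-v\|\le D(u,v)+\epsilon^2\big(\delta+\min\{\|u-a\|,\|v-a\|\}\big).
\end{align}
\end{lemma}

\begin{proof}
We have $\|v\|^{1/\ell}\le\sqrt2$ if $\|v\|\le2$, and $\|v\|^{1/\ell}\ge1/2$ if $\|v\|\ge\delta$. Since $\|\nabla\psi(v)\|=2(\ell+1)\|v\|^{1/\ell}$, this gives \eqref{eq:psi}.

For $v\ne0$, every eigenvalue of $\nabla^2\psi(v)$ is at least $2\|v\|^{1/\ell-1}\ge1/(\|v\|+\delta)$.
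Let $d:=\|u-v\|$, and let $b$ be the expression in parentheses in \eqref{eq:key}.
Integrating along the segment from $v$ to $u$ gives $D(u,v)\ge d^2/(2(b+d))$.
If $d\ge b$, this is at least $d/4\ge\epsilon d$. If $d<b$, it is at least $d^2/(4b)\ge\epsilon d-\epsilon^2b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonlinear}]
By \eqref{eq:floor}, it suffices to bound $\Gamma_i$. Below, $C$ denotes universal constants.
Strong convexity gives $\Gamma_i\le L^2/2$, which settles the case $pK<2\cdot10^8\ell^6$.
In the remaining case, $H\ge K/(3\ell)$ and $5\ell^2\lambda\le L$.
By \eqref{eq:psi}, the penalty gradient in \eqref{eq:md} then has norm at most $5\ell^2\lambda\le L$. Also $2L\eta\le1/4$.

\emph{Step 1: One phase.}
Define the continuous, strongly monotone operator $F^r$ by
\[
F_i^r(x):=\Ft_i(x)+\lambda\sum_{q=1}^r\nabla\psi(x_i-a_i^q).
\]
Let $\hat x^r\in\Scal$ be the unique point with $\langle F^r(\hat x^r),x-\hat x^r\rangle\ge0$ for all $x\in\Scal$.
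It is determined at the start of phase $r$, and $\hat x^0=\bar s$.

Let $h_i$ be the penalized gradient in \eqref{eq:md}, so that $\|h_i\|\le2L$.
For a present agent and $u_i\in\Scal_i$, the optimality condition for \eqref{eq:md} gives
\[
\eta\langle h_i,x_i^{t+1}-u_i\rangle\le D_i(u_i,x_i^t)-D_i(u_i,x_i^{t+1})-D_i(x_i^{t+1},x_i^t).
\]
Using \eqref{eq:key} with $\epsilon=2L\eta$, we obtain
\[
\eta\langle h_i,x_i^t-u_i\rangle\le D_i(u_i,x_i^t)-D_i(u_i,x_i^{t+1})+4L^2\eta^2(\delta+\|x_i^t-a_i^r\|).
\]
Suppose that $u_i$ is determined at the start of the phase. Multiply by the participation indicator, take expectations, sum over $t$, and divide by $\eta\bar P_{ii}H$.
We have $D_i(u_i,a_i^r)\le3\ell\|u_i-a_i^r\|$ and $3\ell/(\eta pH)=4L^2\eta=\lambda/400$. Therefore
\begin{align}\label{eq:phase}
\frac1H\sum_{t<H}\E\langle F_i^r(x^t),x_i^t-u_i\rangle\le\frac\lambda{400}\Big(\delta+\E\|u_i-a_i^r\|+\frac1H\sum_{t<H}\E\|x_i^t-a_i^r\|\Big).
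\end{align}

\emph{Step 2: Contraction across phases.}
For $r\ge1$, define
\[
\alpha_r:=\frac1H\sum_{t<H}\E\|x^t-\hat x^r\|_\av,\qquad b_r:=\E\|\hat x^r-a^r\|_\av,
\]
where $x^t$ are the iterates of phase $r$. Let $\alpha_0:=\E\|a^1-\bar s\|_\av$. By \eqref{eq:dist}, $\alpha_0\le\min\{2,\,2L/(p\sqrt H)\}$.

The definition of $\hat x^r$ and monotonicity of $F^{r-1}$ give $\langle F^r(x),x-\hat x^r\rangle\ge\lambda\sum_iD_i(\hat x_i^r,x_i)$ for $x\in\Scal$.
Average \eqref{eq:phase} over $i$ with $u=\hat x^r$, and apply \eqref{eq:key} with $\epsilon=1/20$. This yields
\[
\frac{\alpha_r}{20}-\frac{\delta+b_r}{400}\le\frac{\delta+2b_r+\alpha_r}{400},\qquad\text{that is,}\qquad19\alpha_r\le3b_r+2\delta .
\]
Next, we have both $\langle F^r(\hat x^r),\hat x^{r-1}-\hat x^r\rangle\ge0$ and $\langle F^{r-1}(\hat x^r),\hat x^{r-1}-\hat x^r\rangle\le0$.
Subtracting these and using convexity of $\psi$ gives
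\[
\sum_i\psi(\hat x_i^r-a_i^r)\le\sum_i\psi(\hat x_i^{r-1}-a_i^r).
\]
By \eqref{eq:psi} and convexity of the norm, $b_r\le3\alpha_{r-1}+\delta$. Hence $\alpha_r\le(\alpha_{r-1}+\delta)/2$, and so
\begin{align}\label{eq:contract}
\alpha_r\le2^{-r}\alpha_0+\delta,\qquad\alpha_r+b_r\le7\cdot2^{-r}\alpha_0+5\delta .
\end{align}

\emph{Step 3: The final profile.}
For every $y\in\Scal_i$, we have $\langle\Ft_i(\hat x^\ell),y-\hat x_i^\ell\rangle\ge-5\ell^2\lambda\|y-\hat x_i^\ell\|$.
Strong convexity then gives $\Gamma_i(\hat x^\ell)\le(5\ell^2\lambda)^2/2$.
By \eqref{eq:transfer} and $\|v_i\|\le N\|v\|_\av$,
\[
\Gamma_i(a^{\ell+1})\le\Gamma_i(\hat x^\ell)+3LN\|a^{\ell+1}-\hat x^\ell\|_\av .
\]
The last norm has expectation at most $\alpha_\ell\le3\delta$. Thus
\[
\E[\Gamma_i(a^{\ell+1})]\le\tfrac{25}2\ell^4\lambda^2+9LN\delta\le\frac{CL^2\ell^6}{pK},
\]
which proves Part 1).

\emph{Step 4: The learning rounds.}
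In phase $r\ge1$, both $\frac1H\sum_t\E\|x^t-a^r\|_\av$ and $\E\|a^{r+1}-a^r\|_\av$ are at most $\alpha_r+b_r$.
By \eqref{eq:contract} and the triangle inequality,
\[
\frac1H\sum_{t<H}\E\|x^t-\bar s\|_\av\le8\alpha_0+5\ell\delta .
\]
Convexity, \eqref{eq:phase} with $u_i=\bar s_i$, and the bound on the penalty gradient give
\[
\frac1H\sum_{t<H}\E\big[\Jt_i(x^t)-\Jt_i(\bar s_i,x^t_{-i})\big]\le\frac{5\lambda}{400}+10\ell^2\lambda .
\]
By \eqref{eq:transfer} with $u=\bar s$, the average of $\E[\Gamma_i]$ over the phase is therefore at most $CL^2\ell^3/(p\sqrt K)$.
Phase $0$ contributes at most $9L^2\sqrt H/p$ in total, by Theorem \ref{thm:upper}.
Consequently, for $T\ge K$,
\[
\frac1T\sum_{k=1}^T\E[\Gamma_i(s^k)]\le\frac{CL^2}p\Big(\frac{\ell^3\sqrt K}T+\frac{\ell^6}K\Big).
\]
Taking $K=\lceil T^{2/3}\rceil$ proves Part 2).
\end{proof}

\end{document}
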